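# Learning DNFs under Markov random fields via a sequential quantum Fourier transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that DNF formulae are PAC-learnable in polynomial time from quantum examples under every unknown Markov random field of constant order and bounded interaction strength. The external field is arbitrary, and nothing is assumed about the degree of the graph or the decay of correlations. Kanade, Rocchetto and Severini (2018) treated constant-bounded product distributions, which have no interactions and a bounded field. Our algorithm also handles given Bayesian networks in which the parents change each bit's odds by a bounded factor, and unknown, polynomially bounded reweightings of a given model. The proof combines a context-dependent quantum Fourier transform with a perceptron whose weight vector is a matrix product state.

## 1 Introduction

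Valiant [Val84] asked whether formulae in disjunctive normal form (DNF) can be learned in polynomial time in the *probably approximately correct* (PAC) model. For arbitrary distributions there is evidence that they cannot [DS16]. Positive results therefore restrict the distribution, and usually also strengthen the learner's access to the target.

Under the uniform distribution, random examples suffice for a quasi-polynomial algorithm [Ver90]. With *membership queries*, which reveal the label of any chosen point, polynomial time is achievable under constant-bounded product distributions [Jac97, Fel12].

Bshouty and Jackson [BJ98] showed that, under the uniform distribution, the queries can be replaced by examples in quantum superposition. Kanade, Rocchetto and Severini [KRS18] extended this to product distributions whose means lie in $[-1+c,1-c]$. Their theorem needs the bits to be independent, and the exponent of its running time grows like $1/c$. It remains the most general polynomial-time result on learning DNFs from quantum examples recorded in a recent survey [Cha26]. We remove the bound on the means and allow the bits to interact.

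### 1.1 Overview of our results

Let $\mathcal D_\mu$ be the product distribution on $\{-1,1\}^n$ with mean $\mu\in[-1,1]^n$. A *Markov random field* of order $k\ge1$ and interaction strength $\lambda$ is a distribution of the form

$$
\mathcal D(x)\ \propto\ \mathcal D_\mu(x)\exp\Big(\sum_{|A|\le k}F_A\prod_{j\in A}x_j\Big),
\qquad \sum_{A\ni i}|F_A|\le\lambda\ \text{ for every } i. \tag{1}
$$

We show (Theorem 4) that $s$-term DNFs can be learned from quantum examples under every such distribution, to error $\epsilon$ and with confidence $1-\delta$, in time

$$
\mathrm{poly}\big(n^k,\log(1/\delta)\big)\cdot(2s/\epsilon)^{O(e^{4\lambda})}.
$$

The learner knows neither $\mu$ nor $F$. It measures one example at a time and outputs a classical circuit.

The case $k=1$, $\lambda=0$ already improves on [KRS18], since one fixed polynomial covers all product distributions. The case $k=2$ covers Ising models at every constant temperature. These include models whose partition function is NP-hard to approximate [SS14].

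We deduce this from a more general statement, Theorem 1. Suppose that the learner can compute, for a reference distribution $\nu$, the law of each bit given either the preceding bits or all other bits. Suppose also that the odds of each bit vary by at most a factor $K$ as the conditioning changes. Then DNFs are learnable under *every* distribution $\mathcal D\le L\nu$, in time $(2sL/\epsilon)^{O(K)}$ times a polynomial in the size of the description (Corollaries 2 and 3). For example, $\mathcal D$ may be $\nu$ conditioned on an arbitrary unknown event of probability $1/L$. Unlike Theorem 4, this statement requires the reference model to be supplied, at least approximately.

The proof has three ingredients.

First, we apply the biased Fourier transform one bit at a time, with a bias that depends on the context. We divide the indicator of each term by the conditional probabilities of its literals. After a rescaling of the transform, this weighted indicator is represented by one product vector, the same in every context. A DNF thus becomes a halfspace with a large margin.

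Second, we find such a halfspace with the perceptron algorithm. For very biased bits its weights can be spread over superpolynomially many coordinates. We therefore look for a heavy subspace in place of a list of heavy coefficients. The perceptron tolerates nonnegative reweighting of its mistakes, which is why $\mathcal D$ may differ from $\nu$.

Third, the law of a bit given only its predecessors can be intractable in a Markov random field. We run one sweep of the Gibbs sampler coherently on the example. Conditioned on the outcome of the sweep, the bits of the example have tractable sequential laws. The sampler does not need to mix.

### 1.2 Related work

The closest classical work is by Heidari and Khardon [HK25]. They introduced a Fourier basis of context-dependent characters for Bayesian networks. With it they learned DNFs from membership queries under tree networks whose conditional probabilities are bounded away from zero and depend weakly on the parent. They also showed that the spectral norm of a term can be exponential outside this class. Our transform is a rescaled version of their basis, implemented with the one-qubit unitary of [KRS18]. Weighting the terms lets us avoid their lower bound.

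Chandrasekaran, Gaitonde, Moitra and Vasilyan [CGMV26] and Feng, Yang, Yu and Zhang [FYYZ26] learn constant-depth circuits from classical examples under graphical models. Their algorithms take quasi-polynomial time and need high-temperature or local sampling conditions. Our condition on the odds relaxes the local smoothness of [AFK13] by allowing arbitrary biases. Recent progress on learning deeper circuits from quantum examples [ADGO25] concerns the uniform distribution.

We borrow several other tools. The search for a heavy subspace adapts the tomography of matrix product states by Cramer et al. [CPF+10], in the agnostic form given by Bakshi et al. [BBK+24, Appendix B]. The perceptron analysis is Novikoff's [Nov62], and updates averaged over mistakes appear in [BFKV98]. Inverse probability weighting [HT52] and the time reversal of a Gibbs sweep are classical. So is fitting a Markov random field one conditional at a time [Bes75, KM17].

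### Organisation

Section 2 fixes the definitions, and Section 3 proves the perceptron bound that we use. Section 4 constructs the transform. Section 5 computes the perceptron update and proves the learning theorem for a given model. Section 6 treats approximate and unknown models, and finite precision.

## 2 Preliminaries

### 2.1 Notation

Vectors are real and $\|\cdot\|$ is the Euclidean norm. A *product vector* has the form $y_1\otimes\dots\otimes y_n$. For a string $x$, we write $x_{<i}$, $x_{>i}$ and $x_{-i}$ for the coordinates before $i$, after $i$ and other than $i$. We set $\mathrm{sign}(0)=1$. Inequalities between distributions are pointwise.

If distributions $\alpha,\alpha'$ have total variation distance at most $t$, then

$$
\Pr_{y\sim\alpha}[\alpha(y)>2\alpha'(y)]\le 2t, \tag{2}
$$

because $\alpha-\alpha'\ge\alpha/2$ on this event.

### 2.2 The $\mu$-biased Fourier transform

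Let $p$ be a distribution on $\{-1,1\}$ with mean $\mu\in(-1,1)$, and let $\phi_\mu(x)=(x-\mu)/\sqrt{1-\mu^2}$. The functions $1$ and $\phi_\mu$ are orthonormal under $p$. Hence

$$
H_\mu|x\rangle=\sqrt{p(x)}\,\big(|0\rangle+\phi_\mu(x)|1\rangle\big)
$$

defines a unitary [KRS18]. Write $o(b)=p(-b)/p(b)$ for the odds against $b$. Then $\phi_\mu(b)=b\sqrt{o(b)}$, and checking the cases $x=\pm b$ gives

$$
\frac{\mathbf 1[x=b]}{p(b)}-1=b\sqrt{o(b)}\,\phi_\mu(x). \tag{3}
$$

### 2.3 Sequential models

A *rule* is a classical circuit that maps a context $c$ to a binary fraction $p(1|c)\in[0,1]$. We put $p(-1|c)=1-p(1|c)$. For an integer $K\ge1$, the rule is *$K$-stable* if it comes with a rational $\ell>0$ such that

$$
\ell\le \frac{p(1|c)}{p(-1|c)}\le K\ell\qquad\text{for every }c.
$$

The number $\ell$ may be arbitrarily large or small.

A *$K$-stable model* consists of two kernels between examples $x\in\{-1,1\}^n$ and auxiliary strings $z\in\{-1,1\}^m$, where $m=0$ is allowed:

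- The *encoder* $Q(z|x)$ generates the bits of $z$ in a fixed order. Each is drawn by a rule whose context is $x$ together with the bits already generated.
- The *decoder* is $P(x|z)=\prod_{i=1}^n p_i(x_i|z,x_{<i})$, where each $p_i$ is a $K$-stable rule with its own number $\ell_i$.

The *size* $M\ge n+m$ of the model is the length of its description. For $L\ge1$, the *defect* of the model on a distribution $\mathcal D$ is

$$
\eta_L=\min_\pi\ \Pr_{x\sim\mathcal D,\ z\sim Q(\cdot|x)}\big[\mathcal D(x)Q(z|x)>L\,\pi(z)P(x|z)\big]. \tag{4}
$$

The minimum is over distributions $\pi$ on auxiliary strings. The learner never needs access to $\pi$.

### 2.4 Quantum computation and matrix product states

The map $|x\rangle\mapsto\sum_z\sqrt{Q(z|x)}\,|z,x\rangle$ has a circuit of size $\mathrm{poly}(M)$. For each bit of $z$, one computes its probability, rotates a fresh qubit and uncomputes the probability [GR02].

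Let $e_0,e_1,e_{-1}$ be the standard basis of $\mathbb R^3$. A *chain* is a sequence of subspaces

$$
V_0=\mathbb R,\qquad V_j\subseteq V_{j-1}\otimes\mathbb R^3\subseteq(\mathbb R^3)^{\otimes j}\quad(1\le j\le n).
$$

Its *width* is $d=\max_j\dim V_j$. We store an orthonormal basis of each $V_j$ by its coordinates in the basis of $V_{j-1}\otimes\mathbb R^3$. Vectors in these spaces are matrix product states, and we use two standard facts about them.

First, the inner product of $v\in V_n$ with a product vector can be computed in time $\mathrm{poly}(n,d)$ by $n$ matrix–vector multiplications.

Second, a unit vector in $V_{j-1}\otimes\mathbb R^3$ can be prepared by a circuit of size $\mathrm{poly}(n,d)$ [SSV+05]. One prepares its coordinate vector and applies the stored isometries $V_i\to V_{i-1}\otimes\mathbb R^3$ for $i=j-1,\dots,1$. The circuit can be controlled, and its inverse lets us measure the projector onto the vector.

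### 2.5 Quantum PAC learning

A *term* $T$ is a conjunction of conditions $x_i=b_i$ on distinct variables. We write $i\in T$ if $x_i$ occurs in it. An $s$-term DNF $f$ takes the value $1$ when one of its at most $s$ terms holds, and $-1$ otherwise.

The oracle $\mathrm{QEX}(f,\mathcal D)$ returns a copy of $\sum_x\sqrt{\mathcal D(x)}\,|x,f(x)\rangle$. The error of a hypothesis $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$. Measuring a quantum example gives a classical one, so errors can be estimated by sampling. Throughout, $\epsilon,\delta\in(0,1/2)$.

## 3 Overview of the perceptron algorithm

The perceptron maintains a weight vector $v$ and repeatedly adds a nonnegative combination $u$ of misclassified feature vectors, each multiplied by its label. Such a vector satisfies $\langle u,v\rangle\le0$ and correlates positively with a separating vector $\Phi$.

Our feature space has dimension $3^n$, so we can afford only an approximate projection of $u$. The usual bound survives if the subspaces are nested.

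**Lemma 1.** *Let $B,\tau>0$ and $\|\Phi\|\le B$. Let $\Pi_1,\Pi_2,\dots$ be orthogonal projectors with increasing ranges. Let $v_1=0$ and $v_{t+1}=v_t+q_t$, where $q_t$ lies in the range of $\Pi_t$. Suppose that for every $t\le N$ there is a vector $u_t$ with*

$$
\|u_t\|\le1,\qquad\langle u_t,v_t\rangle\le0,\qquad\langle\Pi_tu_t,\Phi\rangle\ge3\tau B,\qquad\|q_t-\Pi_tu_t\|\le\tau .
$$

*Then $N\le\tau^{-2}$.*

*Proof.* Since $\Pi_tv_t=v_t$, we have $\langle\Pi_tu_t,v_t\rangle\le0$. Hence

$$
\|v_{t+1}\|\le\sqrt{\|v_t\|^2+1}+\tau .
$$

Induction, using $\sqrt{(a+b)^2+1}\le\sqrt{a^2+1}+b$ for $b\ge 0$, gives $\|v_{N+1}\|\le\sqrt N+N\tau$. Also $\langle q_t,\Phi\rangle\ge2\tau B$ for every $t$. Therefore

$$
2N\tau B\le\langle v_{N+1},\Phi\rangle\le B(\sqrt N+N\tau),
$$

which gives $N\tau\le\sqrt N$. ∎

## 4 Sequential quantum Fourier transform

Fix a $K$-stable model. Let $o_{i,b}$ denote the odds against $x_i=b$ under $p_i(\cdot|z,x_{<i})$. By stability, $o_{i,b}\in[R_{i,b}/K,R_{i,b}]$, where $R_{i,1}=1/\ell_i$ and $R_{i,-1}=K\ell_i$.

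Choose positive rationals $w_{i,b}$ with $2R_{i,b}\le w_{i,b}^2\le4R_{i,b}$. These numbers do not depend on the context, and in every context

$$
2\,o_{i,b}\le w_{i,b}^2\le4K\,o_{i,b}. \tag{5}
$$

Define the feature vector $\chi(z,x)=\chi_1(z,x)\otimes\dots\otimes\chi_n(z,x)$ by

$$
\chi_i(z,x)=e_0+\sum_{b=\pm1}\frac1{w_{i,b}}\left(\frac{\mathbf 1[x_i=b]}{p_i(b|z,x_{<i})}-1\right)e_b .
$$

The *sequential Fourier transform* is the linear map

$$
G|z,x\rangle=\sqrt{P(x|z)}\;|z\rangle\otimes\chi(z,x).
$$

**Lemma 2.** *There is a circuit of size $\mathrm{poly}(M)$, with a success flag, whose unnormalised output on success is $G$ applied to its input. In particular, $G$ is a contraction.*

*Proof.* Process the bits in the order $i=n,\dots,1$. When bit $i$ is reached, $z$ and $x_{<i}$ are still in their registers. Compute from them the mean $\mu$ of $p_i(\cdot|z,x_{<i})$, and apply $H_\mu$ to bit $i$. Then apply

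$$
|0\rangle\mapsto e_0,\qquad
|1\rangle\mapsto\sum_{b=\pm1}\frac{b\sqrt{o_{i,b}}}{w_{i,b}}\,e_b+\Big(1-\sum_{b=\pm1}\frac{o_{i,b}}{w_{i,b}^2}\Big)^{1/2}e_\bot ,
$$

where $e_\bot$ is a fourth basis state. This is an isometry by (5). Finally, uncompute $\mu$.

By (3), this step sends $|x_i\rangle$ to $\sqrt{p_i(x_i|z,x_{<i})}\,\chi_i(z,x)$ plus a multiple of $e_\bot$. Declare success if no register holds $e_\bot$. Multiplying the $n$ factors gives $G$. ∎

We next show that a DNF is close to a halfspace with a large margin in these features.

**Lemma 3.** *Let $f$ be an $s$-term DNF, let $\beta\in(0,1)$, and put $B=1+2s(s/\beta)^{2K}$. There are a vector $\Phi$ and a set $U\subseteq\{-1,1\}^n$ such that:*

1. *$\Phi$ is a sum of product vectors whose norms add up to at most $B$;*
2. *$P(U|z)\le\beta$ for every $z$;*
3. *$f(x)\langle\Phi,\chi(z,x)\rangle\ge1-2\cdot\mathbf 1[x\in U]$ for all $z$ and $x$.*

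*Proof.* For a term $T$ with conditions $x_i=b_i$, let $\Phi_T$ be the product vector whose $i$-th factor is $e_0+w_{i,b_i}e_{b_i}$ if $i\in T$, and $e_0$ otherwise. Then

$$
\langle\Phi_T,\chi(z,x)\rangle=\prod_{i\in T}\frac{\mathbf 1[x_i=b_i]}{p_i(b_i|z,x_{<i})}.
$$

This is at least $1$ if $x$ satisfies $T$, and is $0$ otherwise.

By (5) and Bernoulli's inequality, in every context

$$
p_i(b|z,x_{<i})=\frac1{1+o_{i,b}}\le\frac1{1+w_{i,b}^2/(4K)}\le(1+w_{i,b}^2)^{-1/(4K)} .
$$

The decoder draws its bits one after another, so for every $z$

$$
P(T|z)\le\prod_{i\in T}(1+w_{i,b_i}^2)^{-1/(4K)}=\|\Phi_T\|^{-1/(2K)}. \tag{6}
$$

Keep the terms with $\|\Phi_T\|\le(s/\beta)^{2K}$. Let $U$ be the set of points that satisfy one of the other terms. Each of those terms has probability at most $\beta/s$ by (6), which proves item 2. Now set

$$
\Phi=2\sum_{T\text{ kept}}\Phi_T-e_0^{\otimes n}.
$$

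Item 1 is immediate. For item 3, note that $\langle e_0^{\otimes n},\chi\rangle=1$. If $f(x)=-1$, then $\langle\Phi,\chi\rangle=-1$. If $x$ satisfies a kept term, then $\langle\Phi,\chi\rangle\ge1$. In the remaining case $x\in U$ and $f(x)\langle\Phi,\chi\rangle=-1$. ∎

## 5 Quantum computation of the perceptron update

Write $J(z,x)=\mathcal D(x)Q(z|x)$, and let $J(z)$ be its marginal. A weight vector $v\in(\mathbb R^3)^{\otimes n}$ defines the hypothesis

$$
h_v(z,x)=\mathrm{sign}\langle v,\chi(z,x)\rangle .
$$

We regard it as a randomised hypothesis on $x$, with $z$ drawn from the encoder. Its error is $\mathrm{err}(v)=\Pr_J[h_v(z,x)\ne f(x)]$.

For a given $v$, define

$$
\omega(z,x)=\mathbf 1[h_v(z,x)\ne f(x)]\,\sqrt{J(z,x)P(x|z)},
$$

$$
\zeta_z=\sum_x\omega(z,x),\qquad r_z=\sum_x\omega(z,x)f(x)\chi(z,x),
$$

$$
u=\sum_z\zeta_zr_z,\qquad\sigma=\sum_zr_zr_z^{\mathsf T}.
$$

The vector $u$ will be the perceptron update. The matrix $\sigma$ will tell us which subspace to project it onto.

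**Lemma 4.** *We have $\mathrm{Tr}\,\sigma\le1$, $uu^{\mathsf T}\preceq\sigma$, $\|u\|\le1$ and $\langle u,v\rangle\le0$. Moreover, let $\gamma\in(0,1)$ and let $\Phi$ be given by Lemma 3 with $\beta=\gamma^2/16$. If $\mathrm{err}(v)\ge\eta_L+\gamma\sqrt L$, then $\langle u,\Phi\rangle\ge\gamma^2/2$.*

*Proof.* The vector $\sum_z|z\rangle\otimes r_z$ is the image under $G$ of

$$
\sum_{z,x}\mathbf 1[h_v(z,x)\ne f(x)]\,f(x)\sqrt{J(z,x)}\,|z,x\rangle ,
$$

which has norm at most $1$. So $\mathrm{Tr}\,\sigma\le1$ by Lemma 2.

Cauchy–Schwarz gives $\zeta_z\le\sqrt{J(z)}$, and hence $\|\zeta\|\le1$. For any vector $y$, it also gives

$$
\langle u,y\rangle^2\le\|\zeta\|^2\sum_z\langle r_z,y\rangle^2\le y^{\mathsf T}\sigma y .
$$

Thus $uu^{\mathsf T}\preceq\sigma$ and $\|u\|\le1$. Wherever $\omega>0$ we have $f(x)\langle v,\chi(z,x)\rangle\le0$, so $\langle u,v\rangle\le0$.

For the last claim, let $\pi$ attain the minimum in (4). The mistakes with $J(z,x)\le L\pi(z)P(x|z)$ have $J$-measure at least $\gamma\sqrt L$. On each of them, $\sqrt{\pi(z)}\,\omega(z,x)\ge J(z,x)/\sqrt L$. Therefore

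$$
\|\zeta\|\ge\sum_z\sqrt{\pi(z)}\,\zeta_z\ge\gamma .
$$

By Cauchy–Schwarz and item 2 of Lemma 3, $\sum_{x\in U}\omega(z,x)\le\sqrt{\beta J(z)}$. Item 3 now gives

$$
\langle u,\Phi\rangle\ge\sum_z\zeta_z\Big(\zeta_z-2\sqrt{\beta J(z)}\Big)\ge\|\zeta\|\Big(\|\zeta\|-\frac\gamma2\Big)\ge\frac{\gamma^2}2. \qquad ∎
$$

The weights in $u$ are chosen so that it can be measured from single examples. Let $\sigma_j$ be the partial trace of $\sigma$ over the tensor factors $j+1,\dots,n$.

**Lemma 5.** *Suppose that we are given a chain of width $d$ and $v\in V_n$. Each of the following can be estimated to additive error $\xi$, with confidence $1-\delta$, in time $\mathrm{poly}(M,d,1/\xi,\log(1/\delta))$ using $\mathrm{QEX}(f,\mathcal D)$:*

1. *$y^{\mathsf T}\sigma_jy$, for a given unit vector $y\in V_{j-1}\otimes\mathbb R^3$;*
2. *$\langle u,y\rangle$, for a given unit vector $y\in V_n$.*

*Proof.* Apply the encoder to an example to obtain $\sum_{z,x}\sqrt{J(z,x)}\,|z,x,f(x)\rangle$. Compute whether $h_v(z,x)$ differs from the label, uncompute the workspace, and reject if it does not. Run the circuit of Lemma 2 and reject if it fails. Finally, map the label $|b\rangle$ to $(|0\rangle+b|1\rangle)/\sqrt2$.

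The unnormalised state that remains is

$$
\frac1{\sqrt2}\sum_z|z\rangle\otimes\big(r'_z\otimes|0\rangle+r_z\otimes|1\rangle\big),
\qquad r'_z=\sum_x\omega(z,x)\chi(z,x).
$$

Note that $\langle e_0^{\otimes n},r'_z\rangle=\zeta_z$. In the tests below, a rejected run counts as a negative outcome.

For item 1, test whether the last qubit is $|1\rangle$ and the first $j$ feature registers are in the state $y$. The acceptance probability is $\frac12y^{\mathsf T}\sigma_jy$.

For item 2, test whether the feature registers and the last qubit are in the state $(e_0^{\otimes n}\otimes|0\rangle\pm y\otimes|1\rangle)/\sqrt2$. The two acceptance probabilities are

$$
\frac14\sum_z\big(\zeta_z\pm\langle r_z,y\rangle\big)^2,
$$

and their difference is $\langle u,y\rangle$.

All these tests are efficient by Section 2.4. By Hoeffding's inequality, $O(\xi^{-2}\log(1/\delta))$ repetitions suffice. ∎

We now enlarge the chain until no product vector can distinguish $u$ from its projection.

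**Lemma 6.** *Suppose that we are given a chain of width $d$, a vector $v\in V_n$ and $\tau\in(0,1)$. In time $\mathrm{poly}(M,d,1/\tau,\log(1/\delta))$ we can enlarge each $V_j$ by at most $4n^2/\tau^2$ dimensions so that the following holds with probability at least $1-\delta$. The projector $\Pi$ onto the new $V_n$ satisfies*

$$
|\langle u-\Pi u,y\rangle|\le\tau\|y\|\qquad\text{for every product vector }y .
$$

*Proof.* Put $\theta=\tau^2/(4n^2)$ and treat $j=1,\dots,n$ in order. Enlarging $V_{j-1}$ preserves the inclusion $V_j\subseteq V_{j-1}\otimes\mathbb R^3$, so we have a chain at all times. Let $W_j$ be the orthogonal complement of $V_j$ in the already enlarged space $V_{j-1}\otimes\mathbb R^3$.

Using Lemma 5 and polarisation, estimate each entry of the quadratic form $\sigma_j$ on $W_j$ to within $\theta/\dim W_j$. This gives a symmetric estimate $\tilde\sigma$ with error at most $\theta$ in operator norm.

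While the restriction of $\tilde\sigma$ to $W_j$ has an eigenvalue above $3\theta$, pick a unit vector $y\in W_j$ with $y^{\mathsf T}\tilde\sigma y\ge2\theta$. Add it to $V_j$, and replace $W_j$ by the part orthogonal to $y$.

The added vectors are orthonormal and satisfy $y^{\mathsf T}\sigma_jy\ge\theta$. Since $\mathrm{Tr}\,\sigma_j\le1$, there are at most $1/\theta$ of them. We abort if a failed estimate causes this bound to be exceeded. When the loop ends,

$$
y^{\mathsf T}\sigma_jy\le4\theta\|y\|^2\qquad\text{for all }y\in W_j. \tag{7}
$$

Let $S_j$ be the projector onto the final $W_j$. The decompositions $V_{j-1}\otimes\mathbb R^3=V_j\oplus W_j$ telescope to give

$$
I-\Pi=\sum_{j=1}^nS_j\otimes I .
$$

Let $y$ be a unit product vector, and split it after position $j$ into unit vectors $y'\otimes y''$. Put $a=S_jy'$. By Lemma 4 and (7),

$$
\langle u,a\otimes y''\rangle^2\le(a\otimes y'')^{\mathsf T}\sigma\,(a\otimes y'')\le a^{\mathsf T}\sigma_ja\le4\theta .
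$$

Summing over $j$ gives $|\langle u-\Pi u,y\rangle|\le2n\sqrt\theta=\tau$. A union bound over the estimates gives the stated confidence. ∎

Together, these lemmas yield the general learning theorem.

**Theorem 1.** *There is a quantum algorithm that takes $s,L,\epsilon,\delta$ and a $K$-stable model of size $M$, and has the following property. For every distribution $\mathcal D$ and every $s$-term DNF $f$, given $\mathrm{QEX}(f,\mathcal D)$, it outputs with probability at least $1-\delta$ a deterministic classical circuit of error at most $\eta_L+\epsilon$. Its running time is*

$$
\mathrm{poly}\big(M,\log(1/\delta)\big)\cdot(2sL/\epsilon)^{O(K)} .
$$

*Proof.* Let $\gamma=\epsilon/(3\sqrt L)$, and let $B$ and $\Phi$ be as in Lemma 3 with $\beta=\gamma^2/16$. Let $\tau$ be the largest power of two not exceeding $\gamma^2/(8B)$, and put $N=\tau^{-2}+1$.

Start with $v_1=0$ and the chain $V_j=\mathrm{span}(e_0^{\otimes j})$. In round $t=1,\dots,N$, let $u_t$ be the update vector associated with $v_t$, and do the following:

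1. Enlarge the chain by Lemma 6. Let $\Pi_t$ be the projector onto the new $V_n$.
2. Estimate the coordinates of $\Pi_tu_t$ by Lemma 5, obtaining $q_t\in V_n$ with $\|q_t-\Pi_tu_t\|\le\tau$.
3. Set $v_{t+1}=v_t+q_t$.

Choose the confidence parameters so that all these steps succeed with probability at least $1-\delta/3$, and assume that they do.

Suppose that $\mathrm{err}(v_t)\ge\eta_L+\epsilon/3$ for all $t\le N$. Lemma 4 then gives $\langle u_t,\Phi\rangle\ge\gamma^2/2\ge4\tau B$. Lemma 6 and item 1 of Lemma 3 give $|\langle u_t-\Pi_tu_t,\Phi\rangle|\le\tau B$. Hence $\langle\Pi_tu_t,\Phi\rangle\ge3\tau B$. All hypotheses of Lemma 1 hold, which contradicts $N>\tau^{-2}$. So some $v_t$ has error below $\eta_L+\epsilon/3$.

Fixing the random bits of the encoder turns $h_{v_t}$ into a deterministic circuit, whose expected error is $\mathrm{err}(v_t)$. For the good value of $t$, Markov's inequality shows that this circuit has error at most $\eta_L+2\epsilon/3$ with probability at least $\epsilon/3$.

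Draw $O(\epsilon^{-1}\log(1/\delta))$ such circuits for each $t$. Estimate all their errors to within $\epsilon/6$ on fresh examples, and output the best. With overall probability at least $1-\delta$, its error is at most $\eta_L+\epsilon$.

The width of the chain never exceeds $1+4n^2N/\tau^2$, and $1/\tau=(2sL/\epsilon)^{O(K)}$. This gives the running time. ∎

To apply the theorem to Markov random fields, we build a model from single-site conditionals. Given $K$-stable rules $g_i(\cdot|x_{-i})$ for $i=1,\dots,n$, the *sweep model* has $m=n$ and

$$
P(x|z)=\prod_{i=1}^ng_i(x_i|x_{<i},z_{>i}),\qquad Q(z|x)=\prod_{i=1}^ng_i(z_i|x_{<i},z_{>i}). \tag{8}
$$

The decoder starts at $z$ and resamples the bits $1,\dots,n$. The encoder starts at $x$ and resamples the bits $n,\dots,1$. This is a $K$-stable model.

For a distribution $\nu$, write $\nu_i(\cdot|x_{-i})$ for the conditional law of bit $i$. It is chosen arbitrarily when $x_{-i}$ has probability zero.

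**Lemma 7.** *Let $P^*,Q^*$ be defined by (8) with $\nu_i$ in place of $g_i$. Then $\nu(z)P^*(x|z)=\nu(x)Q^*(z|x)$.*

*Proof.* Let $y^{(i)}=(x_1,\dots,x_i,z_{i+1},\dots,z_n)$ and $c_i=(x_{<i},z_{>i})$. The strings $y^{(i-1)}$ and $y^{(i)}$ both equal $c_i$ outside position $i$. Hence

$$
\nu(y^{(i-1)})\,\nu_i(x_i|c_i)=\nu(y^{(i)})\,\nu_i(z_i|c_i).
$$

Apply this for $i=1,\dots,n$, starting from $y^{(0)}=z$ and ending at $y^{(n)}=x$. ∎

**Corollary 2.** *Suppose that a distribution $\nu$ is given by $K$-stable rules of total size $M$, which compute either*

1. *the law of each bit given the preceding bits, or*
2. *the law of each bit given all other bits.*

*Then $s$-term DNFs are learnable to error $\epsilon$ from $\mathrm{QEX}(f,\mathcal D)$ under every $\mathcal D\le L\nu$, in time $\mathrm{poly}(M,\log(1/\delta))\cdot(2sL/\epsilon)^{O(K)}$.*

*Proof.* In case 1, take $m=0$ and $P=\nu$. In case 2, take the sweep model and $\pi=\nu$, and use Lemma 7. In both cases $\eta_L=0$, so Theorem 1 applies. ∎

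Case 1 covers a given Bayesian network on any graph, with its variables in topological order, provided that the parents change each variable's odds by at most a factor $K$. Tables with real entries can be rounded with relative error $1/(8n)$, which at most doubles $K$ and $L$. Conditional probabilities in $[c,1-c]$ give $K=O(c^{-2})$. Thus, for a given network, neither the tree structure nor the weak dependence assumed in [HK25] is needed.

## 6 Error analysis

So far the model has been supplied exactly. We first show that conditionals that are accurate on average suffice, and then that they can be learned for the distributions (1).

For rules $g_1,\dots,g_n$ and a distribution $\nu$, let

$$
\Delta(g,\nu)=\sum_{i=1}^n\mathbb E_{x\sim\nu}\big|g_i(1|x_{-i})-\nu_i(1|x_{-i})\big| .
$$

**Corollary 3.** *The conclusion of Corollary 2 holds for an arbitrary distribution $\nu$ if the learner is given $K$-stable rules $g_i$, of total size $M$, with $\Delta(g,\nu)\le\epsilon/(8L)$.*

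*Proof.* Let $P,Q$ be the sweep model of $g$, and write $\Delta=\Delta(g,\nu)$. Run the sweeps $P$ and $P^*$ from the same $z\sim\nu$, coupling each step optimally for as long as they agree.

Every intermediate string of the exact sweep has law $\nu$. So the probability that the first disagreement occurs at step $i$ is at most the $i$-th summand of $\Delta$. It follows that $\nu(z)P(x|z)$ is within total variation distance $\Delta$ of $\nu(z)P^*(x|z)$. The same argument applies to the encoders.

By Lemma 7, the joint distributions $\nu(x)Q(z|x)$ and $\nu(z)P(x|z)$ are therefore within distance $2\Delta$. By (2), the event

$$
\nu(x)Q(z|x)>2\nu(z)P(x|z)
$$

has probability at most $4\Delta$ under $\nu(x)Q(z|x)$. Its probability under $\mathcal D(x)Q(z|x)$ is thus at most $4L\Delta$. Outside this event, $\mathcal D(x)Q(z|x)\le2L\nu(z)P(x|z)$.

Hence $\eta_{2L}\le4L\Delta\le\epsilon/2$. Apply Theorem 1 with parameters $2L$ and $\epsilon/2$. ∎

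We use the standard guarantee for projected stochastic gradient descent [SB14, Theorem 14.8 and Section 14.4.1]. Consider a convex objective on a closed convex set that contains the origin and lies within distance $R$ of it. Suppose that unbiased gradient estimates of norm at most $\rho$ are available. After $t$ steps, the expected objective value at the average iterate exceeds the minimum by at most $R\rho/\sqrt t$.

**Lemma 8.** *Let $\mathcal D$ have the form (1). Given $k$, $\lambda$, $\epsilon$ and classical samples from $\mathcal D$, one can compute in time $\mathrm{poly}(n^k,1+\lambda,1/\epsilon)$ rules $g_1,\dots,g_n$ that are always $\lceil2e^{4\lambda}\rceil$-stable. With probability at least $1/2$, they satisfy $\Delta(g,\mathcal D)\le\epsilon/8$.*

*Proof.* Fix $i$, and let $\psi(x_{-i})$ be the vector of all multilinear monomials of degree at most $k-1$ in $x_{-i}$. It has at most $n^{k-1}$ entries. By (1), the conditional log-odds of $x_i=1$ are

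$$
a^*+\langle c^*,\psi(x_{-i})\rangle,\qquad\text{where}\quad a^*=\ln\frac{1+\mu_i}{1-\mu_i}\in[-\infty,\infty],\quad\|c^*\|_1\le2\lambda .
$$

Put $\xi=(\epsilon/(32n))^2$ and $\Lambda=2\lambda+\ln(1/\xi)$. Consider the predictors $g$ with log-odds $a+\langle c,\psi\rangle$, where $|a|\le\Lambda$ and $\|c\|_1\le2\lambda$. The odds of each such predictor vary by at most a factor $e^{4\lambda}$.

The expected loss $\mathbb E[-\ln g(x_i|x_{-i})]$ is convex in $(a,c)$. Up to an additive constant, it equals the expected Kullback–Leibler divergence

$$
\mathcal K(g)=\mathbb E_{x\sim\mathcal D}\,\mathrm{KL}\big(\mathcal D_i(\cdot|x_{-i})\,\big\|\,g(\cdot|x_{-i})\big).
$$

Some predictor in the class has $\mathcal K(g)\le\xi$. This is clear if $|a^*|\le\Lambda$. If $a^*>\Lambda$, take $(a,c)=(\Lambda,c^*)$. In every context, $g$ then gives $-1$ at least its true probability, so the divergence is at most

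$$
-\ln g(1|x_{-i})\le e^{2\lambda-\Lambda}=\xi .
$$

The case $a^*<-\Lambda$ is symmetric.

Run stochastic gradient descent with $R=\Lambda+2\lambda$ and $\rho=\sqrt{1+n^{k-1}}$ for $\lceil(R\rho/\xi)^2\rceil$ steps. Its output $g_i$ satisfies $\mathbb E\,\mathcal K(g_i)\le2\xi$. By the inequalities of Pinsker and Jensen, the $i$-th summand of $\Delta$ has expectation at most $\sqrt\xi$. Thus $\mathbb E\,\Delta\le\epsilon/32$, and $\Delta\le\epsilon/16$ with probability at least $1/2$.

Finally, all predicted probabilities are at least $e^{-\Lambda-2\lambda}/2$. Computing them to $O(\lambda+\log(n/\epsilon))$ binary digits therefore gives $\lceil2e^{4\lambda}\rceil$-stable rules and adds at most $\epsilon/16$ to $\Delta$. ∎

**Theorem 4.** *Let $\mathcal D$ be an unknown Markov random field of the form (1), with arbitrary $\mu\in[-1,1]^n$, and let $f$ be an $s$-term DNF. Given $k,\lambda,s,\epsilon,\delta$ and $\mathrm{QEX}(f,\mathcal D)$, a quantum algorithm outputs, with probability at least $1-\delta$, a classical circuit of error at most $\epsilon$. It runs in time*

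$$
\mathrm{poly}\big(n^k,\log(1/\delta)\big)\cdot(2s/\epsilon)^{O(e^{4\lambda})}.
$$

*In particular, for constant $k$ and $\lambda$, DNFs are efficiently quantum PAC-learnable under these distributions.*

*Proof.* Measure examples to obtain classical samples, and apply Lemma 8 with accuracy $\epsilon/2$. Then apply Corollary 3 with $\nu=\mathcal D$, $L=1$, accuracy $\epsilon/2$ and confidence $2/3$. The rules are always stable, so this always takes the stated time. With probability at least $1/3$, it produces a circuit of error at most $\epsilon/2$.

Repeat $O(\log(1/\delta))$ times, estimate the errors of the resulting circuits to within $\epsilon/4$, and output the best. ∎

It remains to account for finite precision in Theorem 1.

On the quantum side, every experiment uses one example and serves only to estimate an acceptance probability to some accuracy $\xi$. It therefore suffices to approximate its circuit to within $O(\xi)$ in operator norm. The rotation angles can be computed to this accuracy in polynomial time. Compiling into a fixed universal gate set costs a polylogarithmic factor [Kit97].

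On the classical side, the chains can be kept exactly orthonormal. Store a rational orthogonal matrix whose columns are bases of $V_j$ and $W_j$, and extend it by an identity block when $V_{j-1}$ grows. To select a vector in Lemma 6, apply to the basis of $W_j$ a Householder reflection that brings its first vector close to a top eigenvector of $\tilde\sigma$. Because of the gap between $2\theta$ and $3\theta$, the reflection can be taken along an integer vector with entries of $O(\log(d/\theta))$ bits, where $d$ bounds the width.

There are polynomially many reflections, so all bit lengths remain polynomial. The features and the estimated coordinates of the vectors $q_t$ are also rational. Consequently every hypothesis $h_{v_t}$ is evaluated exactly, and the time bounds above hold in the bit model.
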